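# Replacing biased Gaussian rows at any coherence time: the high-SNR capacity of broadcast with finite feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

We bound the information carried by Gaussian rows that have been biased by a finite message. The constants do not depend on how often a row is reused. The application is the block Rayleigh broadcast channel with single-antenna receivers, power $P$ in each block, and a total of $B$ nats of channel-state feedback per block. For large $B$ and $B^{-c}\le P\le B^{c}$, with $c>0$ absolute, the sum capacity is at most $(1+o(1))\sqrt{B\log(1+P)}$. This holds for all codes, quantizers, numbers of users and antennas, and coherence times. With enough users and antennas and joint quantization, four fifths of the bound is achievable at every fixed $P$, and all of it as $P\to\infty$.

## 1 Introduction

A short description of a Gaussian matrix biases its rows. Whoever holds the description can design signals that interact unusually well with those rows. We ask how much information this can produce when the same rows measure arbitrarily many signals.

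The preprint [1] studies this bias for one uniform spherical signal in dimension $d$. It proves that rows which selected a message of entropy at most $d^2$ can be replaced by independent rows at cost $O(d)$. Its proof reveals auxiliary observations and charges the row information with a coefficient $1/q$. We keep these two ideas. Our signal is an arbitrary matrix codeword, the observations are noisy, and the leading constant is sharp at high signal-to-noise ratio.

The comparison is the following. Write $\gamma$ for the standard circular complex Gaussian law and $|\cdot|$ for the Euclidean or Hilbert–Schmidt norm. Logarithms are natural, and $C$ denotes absolute constants.

**Theorem 1.1 (Row comparison).** Let $U=(U_1,\dots,U_K)$ have independent finite-valued coordinates. Let $X_1,\dots,X_n\in\mathbb C^{T\times M}$ be functions of $U$ with $\mathbb E|X_t|^2\le TP$. Let $a_k=(a_{k,t})_{t\le n}$ be independent of $U$, with an arbitrary law $\mu_k$ on $\mathbb C^{nM}$. Put
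$$Y_{k,t}=X_ta_{k,t}+Z_{k,t},\qquad b=\sum_kD(\mu_k\|\gamma),$$
where the noises are independent standard Gaussians. There is an absolute $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, $P\le1/\varepsilon$ and $q\ge\varepsilon^{-250}$,
$$\sum_kI(U_k;Y_k\mid a_k)\le\frac{Tb}{q}+\frac q4\,nT\log(1+P)+C\varepsilon\Big(\frac{Tb}q+qnT+H(U)\Big).\tag{1}$$

### Feedback, coherence, and earlier bounds

Jindal [13] showed that zero forcing with $M$ antennas and $M$ users keeps its multiplexing gain if each user feeds back $(M-1)\log P$ nats per fading block. Later work studies training and feedback errors [6], the division of a total feedback budget among users [18], and dirty paper coding in large systems [22]. These results evaluate particular transmission schemes.

Lapidoth, Shamai, and Wigger [14] proved a converse for arbitrary codes under imperfect channel knowledge. Davoodi and Jafar [7] settled their conjecture by bounding the degrees of freedom by $1+\alpha_2+\dots+\alpha_K$, where $\alpha_k$ is the precision exponent of user $k$. That bound is linear in the precision exponents. It also requires a bounded joint density of the channel coefficients over time, which fails when a channel stays constant for several symbols. Constant channels do permit additional coding gains, as the alignment schemes of [11] show.

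I know of no published converse matching the achievable dependence on total feedback in the block-fading model.

### The broadcast model and the application

**Definition 1.2.** A transmitter with $M$ antennas serves $K$ single-antenna users over $n$ blocks of $T$ symbols. User $k$ receives $Y_{k,t}=X_ta_{k,t}+Z_{k,t}$, with all channel vectors and noises independent standard Gaussians.

The feedback is a finite-valued, possibly randomized function $W$ of all $nK$ channel vectors, with $H(W)\le nB$. It may be computed jointly across users and noncausally across blocks. The input is a function of $W$ and independent uniform messages $U_1,\dots,U_K$. It satisfies $\mathbb E[|X_t|^2\mid W]\le TP$ for every $t$. User $k$ knows $W$ and $a_k$.

The sum capacity $\mathcal C=\mathcal C(B,P;K,M,T)$ is the supremum of the total rates, in nats per symbol, attainable with vanishing error as $n\to\infty$.

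Put
$$\psi_P(R)=R+\frac{e^R-1}{P},\qquad\kappa(P)=\max_{R>0}\frac R{\sqrt{\psi_P(R)}},\qquad c_0=\max_{R>0}\frac R{\sqrt{e^R-1}}\approx0.805 .$$

**Theorem 1.3 (Capacity at every coherence time).** There is an absolute $c>0$ for which the following hold. In each limit, $T$ may vary arbitrarily.

1. If $B$ exceeds an absolute threshold and $B^{-c}\le P\le B^c$, then for all $K,M,T$,
$$\mathcal C\le(1+B^{-c})\sqrt{B\log(1+P)}.$$
2. Suppose $B,P\to\infty$ with $P\le B^c$, $K\ge\sqrt{B/\log P}$ and $M/\sqrt{B/\log P}\to\infty$. Then
$$\mathcal C=(1+o(1))\sqrt{B\log P}.$$
3. Fix $P$, and let $B$, $K/\sqrt B$ and $M/\sqrt B$ tend to infinity. Then
$$\kappa(P)-o(1)\le\mathcal C/\sqrt B\le\min\big\{\sqrt{\log(1+P)},\ c_0\sqrt P\big\}+o(1).$$
Moreover $\kappa(P)\ge\frac45\sqrt{\log(1+P)}$ for all $P$, and $\kappa(P)\sim c_0\sqrt P$ as $P\to0$.

In the range of part 2, a sum rate $j\log P$ therefore costs $(1+o(1))j^2\log P$ nats of feedback per block. This is the total in Jindal's zero-forcing rule. User selection, extra antennas, nonlinear coding, and long coherence times cannot reduce it.

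The upper bounds also cover Gaussian correlation within a block. If the channel at symbol $\tau$ is $F_\tau a_{k,t}$ with $\|F_\tau\|_{\rm op}\le1$, absorb $F_\tau$ into the input.

The exact constant at an intermediate fixed $P$ is not determined here. We also do not treat $P\to\infty$ with $B/\log P$ bounded, power control across blocks, or feedback of received data.

### How the comparison works

We divide each biased row into many increments, each equal to a Gaussian vector plus a displacement, and remove the increments from last to first.

Section 2 regularizes the signal law by revealing a little information. Section 3 shows that a Gaussian increment then acts as additive noise, uniformly in $T$. Section 4 removes a displacement by spending some noise and revealing an auxiliary observation. The same observation serves all users, so its information is paid for once, and a log-determinant potential bounds the total payment. Section 5 assembles these steps so that approximation errors arise only for substantially biased rows. Section 6 derives the capacity bounds.

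## 2 The experiments and regular signal laws

Fix the functions $X_t(U)$. We will change the law $\pi$ of $U$ by conditioning, so $\pi$ need not be a product law. Write $\pi_V$ for the posterior given $V$, and put
$$\widetilde X_t=X_t-\mathbb E_\pi X_t,\qquad Q_t=\mathbb E_\pi\widetilde X_t\widetilde X_t^*\in\mathbb C^{T\times T}.$$
For a fixed row $a=(a_t)$ and positive definite noise matrices $N=(N_t)$, define
$$I^k_\pi(a,N)=I_\pi\big(U_k;\ (X_ta_t+N_t^{1/2}Z_t)_{t\le n}\big).$$
Operations on lists of matrices are blockwise. The support of $a$ is $\{t:a_t\ne0\}$. Since $U$ is finite, all densities below are Gaussian mixtures, for which the differentiations and integrations by parts are justified.

**Lemma 2.1 (Raising the noise).** If $N\preceq N'$ and $a$ is supported on $\mathcal A$, then
$$I^k_\pi(a,N)\le I^k_\pi(a,N')+\sum_{t\in\mathcal A}\log\det(N_t^{-1}N'_t).$$

*Proof.* Discard the blocks outside $\mathcal A$. Obtain the second output $Y'$ from the first output $Y$ by adding noise. The difference of informations is
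$$I(U_k;Y\mid Y')\le I(U;Y\mid Y')=h(Y)-h(Y')+\sum_{t\in\mathcal A}\log\det(N_t^{-1}N_t'),$$
and $h(Y)\le h(Y')$. ∎

Let $G(\pi)=\sum_t[\operatorname{tr}Q_t+\log\det(I+Q_t)]$. Call $\pi$ *$\eta$-regular* if
$$G(\pi)-\mathbb E\,G(\pi_V)\le I_\pi(U;V)/\eta$$
for every $V$ jointly distributed with $U$. The next lemma is in the spirit of the low-entropy decompositions of Austin [2] and Eldan [9].

**Lemma 2.2 (Regularization).** For every $\pi$ there is a finite-valued $S$ with $I(U;S)\le2\eta\sum_t\operatorname{tr}Q_t$ such that $\pi_S$ is almost surely $\eta$-regular.

If $\pi$ is $\eta$-regular, then for all $V$ and $\mathcal A$,
$$\sum_t\mathbb E\big|\mathbb E[\widetilde X_t\mid V]\big|^2\le\frac{I(U;V)}\eta,\qquad\sum_{t\in\mathcal A}\mathbb E\|E_t\|_1\le2\sqrt{\frac{T|\mathcal A|\,I(U;V)}\eta}.\tag{2}$$
Here $\|\cdot\|_1$ is the trace norm and
$$E_t=(I+Q_t)^{-1/2}\big(\mathbb E[\widetilde X_t\widetilde X_t^*\mid V]-Q_t\big)(I+Q_t)^{-1/2}.$$

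*Proof.* The function $\eta G-H$ is continuous on a finite simplex. By Carathéodory's theorem, some finite decomposition of $\pi$ minimizes its average. The decomposition can be selected measurably in $\pi$. No component can be improved by splitting it further, which is regularity. Comparison with the trivial decomposition gives $I(U;S)\le\eta G(\pi)\le2\eta\sum_t\operatorname{tr}Q_t$.

The decrease of the trace part of $G$ is the first sum in (2). A conditional covariance is at most the conditional second moment, and $\mathbb EE_t=0$. Hence the determinant part decreases by at least
$$\sum_t\mathbb E\operatorname{tr}[E_t-\log(I+E_t)]\ge0.$$
This proves the first inequality. For the second, use $x-\log(1+x)\ge x^2/(2(2+x))$ for $x>-1$. Then apply Cauchy–Schwarz to the eigenvalues, noting that $\mathbb E\operatorname{tr}(2I+E_t)=2T$. ∎

We use four published results.

- **Transport** [21]. If $\gamma_\Delta$ is the law of $\sqrt\Delta\,g$ with $g\sim\gamma$, then $W_2^2(\mu,\gamma_\Delta)\le\Delta D(\mu\|\gamma_\Delta)$.
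- **Logarithmic Sobolev inequality** [12]. In real coordinates, $D(\mu\|\gamma)\le\frac14\mathbb E_\mu|\nabla\log(d\mu/d\gamma)|^2$.
- **Entropy continuity** [17, Propositions 1 and 2]. If each of $Y_0,Y_1$ is a square-integrable vector plus independent standard Gaussian noise, then
$$|h(Y_0)-h(Y_1)|\le C(\mathbb E|Y_0|^2+\mathbb E|Y_1|^2)^{1/2}\,W_2(Y_0,Y_1).\tag{3}$$
- **Gradient of information** [16]. For a complex vector $x$, the information $I(x;Hx+Z)$ depends on $H$ only through $H^*H$. Its gradient in $H^*H$ is the mean posterior covariance of $x$.

We also need a known comparison between Wasserstein and Zolotarev distances [3, 5]. Its proof is short.

**Lemma 2.3.** For square-integrable vectors $Y_0,Y_1$ in a real Euclidean space, there is a function $f$ with $2$-Lipschitz gradient such that $W_2^2(Y_0,Y_1)\le2(\mathbb Ef(Y_1)-\mathbb Ef(Y_0))$.

*Proof.* An optimal coupling is supported on pairs $y\in\partial\phi(x)$, with $\phi$ convex and lower semicontinuous. Put
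$$f(z)=\min_x\{\phi(x)+\tfrac12|2z-x|^2\}-|z|^2.$$
Then $\nabla f(z)=(I-2\operatorname{prox}_\phi)(2z)$, which is $2$-Lipschitz. At the midpoint of a coupled pair this gradient equals $y-x$. Integration along the segment gives $f(y)-f(x)\ge|y-x|^2/2$. ∎

## 3 A Gaussian increment acts as noise

Central limit theorems for Gaussian projections, such as [19], use a new row for each output coordinate. Here one row produces $T$ coordinates, and $T$ may be far larger than $M$.

**Proposition 3.1.** Let $\pi$ be $\eta$-regular, with $\eta\ge1$. Let $0<\nu,\Delta\le1$, and suppose $N_t\succeq\nu(I+Q_t)$ for all $t$. Let $a$ be supported on $\mathcal A$, and let $g$ be standard Gaussian on $\mathcal A$ and zero elsewhere. Then
$$\mathbb E_g\,I^k_\pi(a+\sqrt\Delta\,g,N)\le I^k_\pi(a,N+\Delta Q)+C\nu^{-2}\eta^{-1/4}\mathcal M,$$
where $\mathcal M=T|\mathcal A|+\sum_t\mathbb E_\pi|\widetilde X_ta_t|^2+H_\pi(U_k)$.

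*Proof.* Keep only the blocks in $\mathcal A$. Let $\mathsf X$ be block diagonal with blocks $N_t^{-1/2}\widetilde X_t$, and put $\mathsf Q=\mathbb E\mathsf X\mathsf X^*\preceq I/\nu$. With an independent standard Gaussian $Z'$, set
$$Y_\theta=\mathsf Xa+\sqrt{\theta\Delta}\,\mathsf Xg+\sqrt{(1-\theta)\Delta}\,\mathsf Q^{1/2}Z'+Z,\qquad0\le\theta\le1 .$$
The two informations in the statement are $I(U_k;Y_1\mid g)$ and $I(U_k;Y_0)$. By the chain rule,
$$I(U_k;Y_1\mid g)\le I(U_k;Y_1)+I(g;Y_1\mid U_k).\tag{4}$$
Information in standard complex Gaussian noise is at most the signal energy. Thus both $\mathbb E|Y_\theta|^2$ and $I(U;U_k,Y_\theta)$ are at most $C\mathcal M/\nu$.

*An unobserved increment.* Let $V_0$ be either constant or $U_k$. For each value of $V_0$, choose $f$ by Lemma 2.3 for the conditional laws of $Y_0$ and $Y_1$. Gaussian integration by parts in $g$ and $Z'$ gives
$$\frac d{d\theta}\mathbb Ef(Y_\theta)=\frac\Delta4\,\mathbb E\big\langle\nabla^2f(Y_\theta),\ \mathsf X\mathsf X^*-\mathsf Q\big\rangle .$$
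Here a Hermitian matrix is regarded as a real symmetric matrix of twice the size. The Hessian exists almost everywhere and has operator norm at most $2$.

Condition on $V=(V_0,Y_\theta)$ and apply (2), using $\|N_t^{-1/2}(I+Q_t)^{1/2}\|_{\rm op}^2\le1/\nu$. This gives
$$\mathbb E\,W_2^2(P_{Y_0|V_0},P_{Y_1|V_0})\le2\sup_\theta\mathbb E\big\|\mathbb E[\mathsf X\mathsf X^*\mid V]-\mathsf Q\big\|_1\le C\nu^{-3/2}\eta^{-1/2}\mathcal M .$$
Apply (3) and Cauchy–Schwarz for both choices of $V_0$. We obtain
$$|I(U_k;Y_1)-I(U_k;Y_0)|\le C\nu^{-5/4}\eta^{-1/4}\mathcal M.\tag{5}$$

*The value of knowing the increment.* For $u\in[\frac12,1]$, let $Y^u=\mathsf X(a+\sqrt\Delta g)+\sqrt uZ$, and let $p$ be its density given $(g,U_k)$. Let $e_j$ be a real orthonormal basis of the space containing $g$. Put
$$w_j(y)=\mathbb E[\mathsf Xe_j\mid Y^u=y,g,U_k],\qquad e(u)=\sum_j\mathbb E|w_j(Y^u)|^2.$$
We have $I(U;Y^{1/2},g,U_k)\le C\mathcal M/\nu$. The first inequality in (2) therefore gives $e(\frac12)\le C\nu^{-2}\mathcal M/\eta$.

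Since $\partial_{g_j}p=-\sqrt\Delta\operatorname{div}(pw_j)$, data processing and the logarithmic Sobolev inequality give
$$I(g;Y_1\mid U_k)\le I(g;Y^u\mid U_k)\le\frac14\sum_j\mathbb E\Big(\frac{\operatorname{div}(pw_j)}p\Big)^2 .$$
Integrate by parts twice. A mixture of Gaussians of real variance at least $1/4$ satisfies $-\nabla^2\log p\preceq4I$, so
$$\mathbb E\Big(\frac{\operatorname{div}(pw_j)}p\Big)^2=\mathbb E\big[-w_j^{\mathsf T}(\nabla^2\log p)w_j+\operatorname{tr}(\nabla w_j)^2\big]\le4\mathbb E|w_j|^2+\mathbb E|\nabla w_j|^2 .$$
Both $p$ and $pw_j$ solve the heat equation in $u$ with diffusion coefficient $1/4$. Differentiating $\int|pw_j|^2/p$ yields
$$e'(u)=-\frac12\sum_j\mathbb E|\nabla w_j|^2.$$
Average over $u\in[\frac12,1]$ to obtain $I(g;Y_1\mid U_k)\le2e(\frac12)$. Combine this with (4) and (5). ∎

## 4 One observation pays for every displacement

Define the potential
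$$\Phi(s,Q,N)=\sum_t\log\det(I+sN_t^{-1}Q_t).$$
It is nonnegative and decreases as $N$ increases. The parameter $s$ will be approximately the row variance that remains to be removed.

**Proposition 4.1.** Let $q>0$, $\Lambda\ge1$, $s\ge1/\Lambda$ and $Q\preceq\Lambda N$. Let $\Delta>0$, with $\Delta\Lambda$ below a small absolute constant. Put
$$N'=N-\frac\Delta{2s}(N+sQ).$$
There is a Gaussian observation $O$ of $X$, depending only on $(\pi,N,s,q,\Delta)$, with the following properties.

(i) For every user $k$ and all fixed rows $a,v$,
$$I^k_\pi(a+v,N)\le I_\pi(U_k;O)+\mathbb E\,I^k_{\pi_O}(a,N')+\frac{T|v|^2}{q\Delta}.$$

(ii) If $Q^+$ is computed from the posterior given $O$ and any further variable, then
$$I_\pi(U;O)+\frac q4\,\mathbb E\,\Phi(s-\Delta,Q^+,N'+\Delta Q^+)\le\frac q4\Phi(s,Q,N)+CqnT(\Delta\Lambda)^{3/2}.$$

*Proof.* Multiplying $X_t$ on the left by an invertible matrix, and transforming the noise accordingly, changes neither assertion. We may thus assume $N_t=I$ and $Q_t$ diagonal.

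Index the $nT$ symbols by $\tau$. Let $x_\tau^{\mathsf T}$ be the corresponding row of the input, and write $a_\tau,v_\tau$ for the parts of $a,v$ in its block. Let $\Gamma_\tau$ be the Hermitian covariance of $x_\tau$. Put
$$p_\tau=\operatorname{tr}\Gamma_\tau\le\Lambda,\qquad\beta_\tau=\frac{1+sp_\tau}{2s},\qquad d_\tau=\Delta\beta_\tau\le\Delta\Lambda .$$
Then $Q=\operatorname{diag}(p_\tau)$ and $N'=\operatorname{diag}(1-d_\tau)$. With fresh noises, define
$$O_\tau=\Omega_\tau^{1/2}x_\tau+Z'_\tau,\qquad\Omega_\tau=\frac{q^2\Delta}{16(1-d_\tau)\beta_\tau}\,\Gamma_\tau .$$

*Removing the displacement.* For $0\le\theta\le1$, observe
$$y_\tau=x_\tau^{\mathsf T}(a_\tau+\theta v_\tau)+z_\tau,\qquad\sqrt{1-\theta}\,\Omega_\tau^{1/2}x_\tau+Z'_\tau,$$
where $z_\tau$ has variance $n_\tau=1-(1-\theta)d_\tau$. Call all these observations $V$, and put $\rho(\theta)=I(U_k;V)$. Assertion (i) says that $\rho(1)\le\rho(0)+T|v|^2/(q\Delta)$.

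Set
$$\varphi_\tau=\mathbb E[x_\tau\mid V,U_k]-\mathbb E[x_\tau\mid V],\qquad\xi_\tau=\varphi_\tau^{\mathsf T}(a_\tau+\theta v_\tau)/n_\tau,$$
and write $J_\tau=\mathbb E|\xi_\tau|^2$ and $F_\tau=\mathbb E[\varphi_\tau\bar\xi_\tau]$. Since $\rho=I(X;V)-I(X;V\mid U_k)$, the gradient formula gives
$$\rho'(\theta)=\sum_\tau\big(2\operatorname{Re}v_\tau^{\mathsf T}F_\tau-d_\tau J_\tau-\mathbb E\,\varphi_\tau^*\Omega_\tau\varphi_\tau\big).\tag{6}$$

Drop the index $\tau$. Because $\mathbb E[\xi\mid V]=0$, we have $F=\mathbb E[(x-\mathbb Ex)\bar\xi]$ and $\mathbb E[y\bar\xi]=0$. It follows that $\mathbb E[z\bar\xi]=-n_\tau J$. The noise $z$ is orthogonal to the coordinates of $x-\mathbb Ex$. Bessel's inequality therefore gives
$$F^*\Gamma^{-1}F\le J-n_\tau J^2\le\frac1{4n_\tau}.$$
The inverse is taken on the range of $\Gamma$, which contains $F$. Cauchy–Schwarz gives $F^*\Gamma F\le J\,\mathbb E\varphi^*\Gamma\varphi$. Since $|F|^4\le(F^*\Gamma^{-1}F)(F^*\Gamma F)$, we obtain
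$$q\Delta|F|^2\le q\Delta\sqrt{\frac{J\,\mathbb E\varphi^*\Gamma\varphi}{4(1-d)}}=2\sqrt{dJ\cdot\mathbb E\varphi^*\Omega\varphi}\le dJ+\mathbb E\varphi^*\Omega\varphi .$$
Insert $2|v_\tau||F_\tau|\le|v_\tau|^2/(q\Delta)+q\Delta|F_\tau|^2$ into (6). This gives $\rho'\le T|v|^2/(q\Delta)$ and proves (i).

*Paying for the observation.* The new potential is $f(Q^+)$, where
$$f(R)=\sum_t\big[\log\det(N_t'+sR_t)-\log\det(N'_t+\Delta R_t)\big].$$
This function is concave, because $\log(1+sx)-\log(1+\Delta x)$ is concave for $s\ge\Delta$. Its gradient at $Q$ is diagonal, with entries
$$\frac s{1-d+sp}-\frac\Delta{1-d+\Delta p}\ge\frac{1-4d}{2\beta}>0.$$
Direct substitution also gives
$$f(Q)-\Phi(s,Q,N)=\sum_\tau\log\frac{1-\Delta/(2s)}{1-\Delta/(2s)+\Delta p_\tau/2}\le-\sum_\tau(1-d_\tau)\frac{\Delta p_\tau}2 .$$

Fix $\tau$, and let $\lambda_l$ be the eigenvalues of $\Gamma$. Put $\zeta_l=q\lambda_l/(2\beta)$ and $\alpha=d/(4(1-d))$. The eigenvalues of $\Omega\Gamma$ are then $\alpha\zeta_l^2$.

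By Gaussian maximality of entropy, this symbol contributes at most $\sum_l\log(1+\alpha\zeta_l^2)$ to $I(U;O)$. Linear estimation from $O_\tau$ gives
$$p-\mathbb EQ^+_{\tau\tau}\ge\sum_l\lambda_l\frac{\alpha\zeta_l^2}{1+\alpha\zeta_l^2}.$$
Bound $f$ by its tangent at $Q$. The contribution of this symbol to $I(U;O)+\frac q4(\mathbb Ef(Q^+)-\Phi)$ is at most
$$\sum_l\Big[\log(1+\alpha\zeta_l^2)-(1-4d)\frac{\zeta_l}4\cdot\frac{\alpha\zeta_l^2}{1+\alpha\zeta_l^2}\Big]-(1-d)\frac{q\Delta p}8.\tag{7}$$

Use $\log(1+x)\le x(1+\sqrt x)/(1+x)$, and put $c_1=1-4d-4\sqrt\alpha$. Each bracket is at most
$$\alpha\zeta_l^2\,(1-c_1\zeta_l/4)_+\le\alpha\zeta_l/c_1 .$$
Now $\sum_l\alpha\zeta_l=q\Delta p/(8(1-d))$, so the leading terms in (7) cancel. What remains is at most $Cq\Delta p\sqrt d\le Cq(\Delta\Lambda)^{3/2}$. Sum over $\tau$. ∎

## 5 Replacing the rows one increment at a time

We prove Theorem 1.1. Assume that every $b_k=D(\mu_k\|\gamma)$ is finite. Set
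$$m=\lceil\varepsilon^{-20}\rceil,\quad\Delta=1/m,\quad\Lambda=\varepsilon^{-6},\quad\eta=\varepsilon^{-228},\quad\eta_0=\varepsilon^2q,\quad s_i=\varepsilon+i\Delta .$$

### 5.1 The common auxiliary experiment

Draw independent standard Gaussian rows $g^\circ_1,\dots,g^\circ_m\in\mathbb C^{nM}$, and condition on them throughout. First reveal
$$X_tg^\circ_{i,t}+\sqrt{\varepsilon/2}\,Z,\qquad X_t+Z/\sqrt{\eta_0}\qquad(i\le m,\ t\le n),\tag{8}$$
with fresh noises of the appropriate sizes. These observations carry at most
$$nT\big(m\log(1+2P/\varepsilon)+\eta_0P\big)\le C\varepsilon qnT$$
nats about $U$. Let $\pi_m$ be the resulting posterior. In this section $Q_i$ denotes the list of matrices attached to $\pi_i$.

For $A\succ0$, define
$$[A]_Q=A^{1/2}\max\big(I,\ A^{-1/2}QA^{-1/2}/\Lambda\big)A^{1/2},$$
where the maximum acts on eigenvalues. This matrix dominates both $A$ and $Q/\Lambda$.

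Start with $\Sigma_m=[(1-\varepsilon)I]_{Q_m}$, and always put $N_i=\Sigma_i+\Delta Q_i$. For $i=m,\dots,1$, proceed as follows.

1. Apply Proposition 4.1 to $(\pi_i,N_i,s_i)$. Let $N'_i$ be its reduced noise, and reveal its observation.
2. Reveal the variable from Lemma 2.2. The resulting posterior $\pi_{i-1}$ is $\eta$-regular.
3. Put $\Sigma_{i-1}=[N'_i]_{Q_{i-1}}$.

Let $S_i$ be what is revealed at step $i$. Let $S$ be everything revealed, including (8).

Since $N_{i-1}\succeq N_i'+\Delta Q_{i-1}$, Proposition 4.1(ii) telescopes. By Jensen's inequality, the initial potential has mean at most $nT(\log(1+P)+3\varepsilon)$. The errors total at most $CqnT\sqrt\Delta\,\Lambda^{3/2}$, and regularization costs at most $2m\eta nTP$. Thus
$$I(U;S\mid g^\circ)\le\frac q4\,nT\log(1+P)+C\varepsilon qnT.\tag{9}$$

We need two facts about the noise. First,
$$N_i'\succeq\Big(1-\frac\Delta{2s_i}\Big)\Sigma_i\succeq\sqrt{s_{i-1}/s_i}\;\Sigma_i .$$
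Hence $\Sigma_i\succeq(1-\varepsilon)\sqrt{s_0/s_m}\,I\succeq I/\Lambda$, and so
$$\Sigma_i\succeq(I+Q_i)/(2\Lambda).\tag{10}$$

Second, raising the noise is cheap. Fix a block $t$, and put
$$c_{i,t}=\log\det\big((N'_{i,t})^{-1}\Sigma_{i-1,t}\big)\quad(i\le m),\qquad c_{m+1,t}=\log\det\frac{N_{m,t}}{1-\varepsilon}.$$
Since $\Lambda\log_+(x/\Lambda)\le x-\min(x,\Lambda)$,
$$\Lambda c_{i,t}\le\operatorname{tr}\big((N'_{i,t})^{-1}Q_{i-1,t}\big)-\operatorname{tr}\big(\Sigma_{i-1,t}^{-1}Q_{i-1,t}\big).$$
Conditioning reduces covariance on average. Therefore $e_i=\mathbb E[\operatorname{tr}\Sigma_{i,t}^{-1}Q_{i,t}\mid g^\circ]$ satisfies
$$\sqrt{s_{i-1}}\,\big(\Lambda\,\mathbb E[c_{i,t}\mid g^\circ]+e_{i-1}\big)\le\sqrt{s_i}\,e_i,\qquad e_m\le2TP .$$
Also $c_{m+1,t}\le2(\Lambda^{-1}+\Delta)\operatorname{tr}Q_{m,t}$. Summing gives
$$\mathbb E\Big[\sum_{i=1}^{m+1}c_{i,t}\ \Big|\ g^\circ\Big]\le\frac{CTP}{\Lambda\sqrt\varepsilon}\le C\varepsilon^4T.\tag{11}$$

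### 5.2 Decomposing a biased row

Fix a user $k$. Tilt $m$ independent vectors of law $\gamma_\Delta$ by $d\mu_k/d\gamma$, evaluated at their sum. The sum of the tilted vectors has law $\mu_k$, and their joint relative entropy is $b_k$.

Couple their successive conditional laws to $\gamma_\Delta$, as in Marton's method [15]. The transport inequality and the chain rule give
$$a_k=\sum_{i=1}^m(\sqrt\Delta\,g_i+v_i),\qquad\sum_i\mathbb E|v_i|^2\le\Delta b_k.\tag{12}$$
Here $g_i$ is standard Gaussian and independent of the earlier steps, and $v_i$ is generated from $g_1,\dots,g_i$.

For $1\le i\le m+1$, define the increasing sets of active blocks
$$\mathcal A_i=\Big\{t:\sum_{j<i}|v_{j,t}|^2>\varepsilon\eta_0\Delta/2\Big\}.$$
By (12),
$$\mathbb E|\mathcal A_{m+1}|\le2b_k/(\varepsilon^3q).\tag{13}$$
The set $\mathcal A_i$ is known before step $i$. We may therefore realize $g_i$ as the common row $g_i^\circ$ outside $\mathcal A_i$, and as a fresh private Gaussian on $\mathcal A_i$. Given $g^\circ$, all these row variables are independent of $(U,S)$.

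Put
$$r_i=\sum_{j\le i}\big(\sqrt\Delta\,g_j\mathbf 1_{\mathcal A_j}+v_j\mathbf 1_{\mathcal A_{j+1}}\big).$$
Then $r_0=0$, and $r_i$ is supported on $\mathcal A_{i+1}$.

In each block, $a_k-r_m$ is a sum of some of the vectors $\sqrt\Delta\,g^\circ_{j,t}$ and a vector of squared norm at most $\varepsilon\eta_0/2$. A linear combination of (8) therefore produces $X_t(a_k-r_m)_t$ with white noise of variance at most $\varepsilon$. After padding that variance to $\varepsilon$, add an observation through $r_m$ with noise variance $1-\varepsilon$. The result reproduces $Y_k$.

Write $J_i=\mathbb E\,I^k_{\pi_i}(r_i,N_i)$. Data processing and Lemma 2.1 give
$$I(U_k;Y_k\mid a_k)\le I\big(U_k;\text{(8)}\mid g^\circ\big)+J_m+\mathbb E\sum_{t\in\mathcal A_{m+1}}c_{m+1,t}.\tag{14}$$

### 5.3 Removing the increments

At step $i$, remove the displacement by Proposition 4.1(i), and reveal the regularizing variable. Then raise the noise from $N_i'$ to $\Sigma_{i-1}$ by Lemma 2.1. The row is now $r_{i-1}+\sqrt\Delta\,g_i\mathbf 1_{\mathcal A_i}$.

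The private Gaussian used at this step is independent of $(r_{i-1},\mathcal A_i,g^\circ,S)$. By (10), Proposition 3.1 applies with $\nu=1/(2\Lambda)$. It removes this increment and changes the noise to $N_{i-1}$. Consequently
$$J_i\le J_{i-1}+I(U_k;S_i\mid\text{earlier observations})+\frac{T\,\mathbb E|v_i|^2}{q\Delta}+\mathbb E\sum_{t\in\mathcal A_i}c_{i,t}+C\Lambda^2\eta^{-1/4}\,\mathbb E\mathcal M_i ,$$
where $\mathcal M_i$ is the quantity in Proposition 3.1 for $(\pi_{i-1},r_{i-1},\mathcal A_i)$.

To bound $\mathcal M_i$, apply Cauchy–Schwarz to the at most $2m$ terms of $r_{i-1}$. The Gaussian term at step $j$ has mean signal energy at most $\Delta TP\,\mathbb E|\mathcal A_j|$. The second observation in (8) bounds the posterior energy of a displacement term by $T\,\mathbb E|v_j|^2/\eta_0$. By (12) and (13),
$$\mathbb E\mathcal M_i\le H(U_k)+Cm\varepsilon^{-4}\,Tb_k/q .$$

Sum over $i$, using $J_0=0$ and $m^2\Lambda^2\varepsilon^{-4}\eta^{-1/4}\le C\varepsilon$. Given $g^\circ$, the active sets are independent of the costs $c_{i,t}$. Thus (11) and (13) bound all noise-raising costs by $C\varepsilon Tb_k/q$. With (14), we obtain
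$$I(U_k;Y_k\mid a_k)\le I(U_k;S\mid g^\circ)+(1+C\varepsilon)\frac{Tb_k}q+C\varepsilon H(U_k).\tag{15}$$

The experiment $S$ does not depend on $k$, and the messages are independent. Hence
$$\sum_kI(U_k;S\mid g^\circ)\le I(U;S\mid g^\circ).$$
Sum (15) over $k$ and apply (9). This proves Theorem 1.1. ∎

## 6 From the row comparison to feedback capacity

### 6.1 The converse

Condition a code on $W=w$. The messages remain independent, and they are independent of the rows. Let $\mu_{k,w}$ be the conditional law of $a_k$. The rows are independent before conditioning, so
$$\mathbb E\sum_kD(\mu_{k,W}\|\gamma)=\sum_kI(a_k;W)\le H(W)\le nB.\tag{16}$$
Average (1) over $w$, and apply Fano's inequality as $n\to\infty$. With $L=\log(1+P)$, this gives
$$(1-C\varepsilon)\,\mathcal C\le B/q+qL/4+C\varepsilon(B/q+q).$$
Take $q=2\sqrt{B/L}$, $\varepsilon=B^{-1/750}$ and $c=1/2000$. The hypotheses of Theorem 1.1 hold for large $B$. The leading term is $\sqrt{BL}$, and the relative error is
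$$O\big(\varepsilon(1+1/L)\big)=O(B^{-1/1200}).$$
This proves Theorem 1.3(1).

At small power a simpler argument is stronger.

**Proposition 6.1.** For all parameters and $0<\varepsilon<1$,
$$\mathcal C\le c_0\sqrt{BP/(1-\varepsilon)}+\log(1+P/\varepsilon).$$

*Proof.* Given $W$, couple each row to one common standard Gaussian by writing $a_k=g+v_k$. By the transport inequality and (16), we may arrange that $\mathbb E\sum_k|v_k|^2\le nB$.

User $k$'s output can be simulated from $X_tg_t+\sqrt\varepsilon Z_{0,t}$ and $X_tv_{k,t}+\sqrt{1-\varepsilon}Z_{k,t}$. Give all these observations to one receiver. The observations through $g$ carry at most $\log(1+P/\varepsilon)$ nats per symbol.

For a symbol with input covariance $\Gamma$, let $V$ have rows $v_{k,t}^{\mathsf T}/\sqrt{1-\varepsilon}$. Since $\log(1+x^2)\le c_0x$ for $x\ge0$, the other observations contribute at most
$$\log\det(I+V\Gamma V^*)\le c_0\|V\Gamma^{1/2}\|_1\le c_0|V|\sqrt{\operatorname{tr}\Gamma}.$$
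Average with Cauchy–Schwarz and apply Fano's inequality. ∎

### 6.2 Achievability

The construction selects beams from a random list, in the tradition of [13, 20].

**Proposition 6.2.** Suppose $j\to\infty$, $K\ge j$ and $M/j\to\infty$. Let $P,R>0$ vary so that $(e^R-1)/P$ stays bounded. Fix $\delta>0$. If $B\ge j^2(\psi_P(R)+\delta)$, then $\mathcal C\ge(1-o(1))jR$ for every $T$.

*Proof.* Put $\sigma^2=e^{-R}$ and $u=(e^R-1)(1/P+\sigma^2)$. Then $u$ is bounded, and $u+\sigma^2-1+R=\psi_P(R)$.

Let $A$ be the $j\times M$ channel matrix of the first $j$ users. With probability tending to one, $\|AA^*/M-I\|_{\rm op}=o(1)$. Fix such an $A$, and draw a beam $w\sim\mathcal{CN}(0,I/M)$. The density of $z=Aw$ is at least $\pi^{-j}e^{-|z|^2-o(j)}$ wherever $|z|^2=O(j)$. The set
$$E_i=\Big\{z:\ uj\le|z_i|^2\le uj+1,\ \ \sum_{l\ne i}|z_l|^2\le\sigma^2j\Big\}$$
has volume $\pi^j(\sigma^2j)^{j-1}/(j-1)!$. Its probability is therefore at least $e^{-j\psi_P(R)-o(j)}$.

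On this event, the component of $w$ perpendicular to $\ker A$ has squared norm $O(j/M)$. The component in $\ker A$ is independent of $z$, and has squared norm at most $1+o(1)$ with probability at least $1/2$.

Draw a list of $\lceil e^{j(\psi_P(R)+\delta/2)}\rceil$ independent beams. With probability tending to one, it contains for each $i\le j$ a beam $w_i$ with $Aw_i\in E_i$ and $|w_i|^2\le1+o(1)$. By averaging, fix a list that succeeds with probability $1-o(1)$ over $A$. Feed back the $j$ indices, or a failure symbol. This costs at most $B$ nats.

On success, send an independent Gaussian codeword along each beam, at power $(1-o(1))P/j$. Each user has signal power at least $(1-o(1))uP$. The interference power, averaged over users, is at most $\sigma^2P$. The function $x\mapsto\log(1+S/(1+x))$ is convex and decreasing. Standard random coding, with interference treated as noise, therefore attains
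$$(1-o(1))\,j\log\Big(1+\frac{uP}{1+\sigma^2P}\Big)=(1-o(1))\,jR.\qquad∎$$

### 6.3 Completing the capacity theorem

For part 2, take $R=L$, so that $\psi_P(R)=L+1$. Put $j=\lfloor\sqrt{B/(L+2)}\rfloor$. Proposition 6.2 gives $\mathcal C\ge(1-o(1))\sqrt{B\log P}$, which matches part 1.

For part 3, take the maximizer $R$ in the definition of $\kappa(P)$. Put $j=\lfloor\sqrt{B/(\psi_P(R)+\delta)}\rfloor$, and let $\delta\downarrow0$ after $B\to\infty$. This gives the lower bound. The upper bounds follow from part 1 and Proposition 6.1. The definition of $\kappa$ gives $\kappa(P)/\sqrt P\to c_0$ as $P\to0$.

Finally, take $R=L+8/5$. Since $e^{8/5}<5$ and $L/P\le1-L/2+L^2/12$,
$$L\,\psi_P(R)\le L^2+\frac{33}5L+\frac{4L}P\le\frac43L^2+\frac{23}5L+4\le\frac{25}{16}R^2 .$$
Thus $\kappa(P)\ge\frac45\sqrt L$, and Theorem 1.3 is proved. ∎
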